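# The Rise and Fall of the Curse of Dimensionality in a Non-Linear Tracking Model

Claude

*Autonomous unpublished manuscript*

**Abstract –** *Particle filters deteriorate as the state dimension grows, but this does not tell whether the filtering problem itself becomes harder. We study the question on the deterministic polynomial motion model of Bui Quang, Musso and Le Gland. The sensor reads, in Gaussian noise, the height of a bounded Lipschitz random terrain with a fixed marginal law and finite range of dependence. We count the terrain evaluations that the best algorithm needs to sample the posterior, the error being averaged over terrain and data. For $n$ measurements worth $C$ nats each, we determine the logarithm of this cost up to $o(\sqrt{n\log n})$, uniformly in the dimension $d\le n$. The cost rises to $\exp((1+o(1))\sqrt{Cn\log n})$ at $d\sim2\sqrt{Cn/\log n}$, and then falls. Once $d$ exceeds a constant times $\sqrt{n\log n}$, polynomially many real operations suffice, although the standard particle filter needs at least $e^{(C-o(1))n}$ particles.*

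**Keywords:** Particle filtering, terrain navigation, oracle lower bounds, curse of dimensionality.

## 1 Introduction

Particle filters are used in problems that the Kalman filter cannot solve. Terrain navigation is a typical one: a vehicle measures the height of the ground and compares it with a stored map [3].

Bui Quang, Musso and Le Gland [4] considered a target whose position is a polynomial of degree $d-1$ in time, observed $n$ times by a linear sensor. They let $d$ run from $1$ to $n$. They showed that a standard bound on the Monte Carlo error grows at least like $\sqrt{\mathrm{Tr}(H^TH)}$, where $H$ is the measurement matrix, and hence exponentially in $d$. They expected this to extend to non-linear models, and to persist under better proposals or progressive correction.

In a linear model the difficulty belongs to the algorithm, since the Kalman filter is exact. We therefore keep their dynamics, prior and noise, let the sensor read a random terrain, and ask how far their bound holds for *every* algorithm. Let $M$ be the least number of terrain evaluations needed to sample the posterior to a fixed accuracy, other computation being free. Under assumptions (T1)–(T3) of section 4, we prove that

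$$\log M=\big(\Phi(d/D)+o(1)\big)\sqrt{Cn\log n}, \tag{1}$$

where $C$ is the information in one measurement and

$$D=2\sqrt{Cn/\log n},\qquad \Phi(s)=s-\sqrt{(s^2-1)_+}.$$

For $d\le D$, this says that $\sqrt{\mathrm{Tr}(H^TH)}$ is, to this precision, the cost of the best algorithm. Beyond $D$, the function $\Phi$ decreases to zero: adding dimensions makes the problem easier.

Section 2 recalls the particle approximation. Section 3 defines the cost and reviews earlier work. Section 4 proves (1), gives a polynomial algorithm for $d\ge K_1\sqrt{n\log n}$, and draws consequences for the standard filter and for locating the target. Three calculations are left to the appendices.

## 2 Particle filtering

Let $\theta$ be the initial state, $f$ its prior, $h$ the likelihood of $y=(y_1,\dots,y_n)$, and $\pi$ the posterior. Weighting $N$ independent draws from $f$ by $h$ gives a random probability $\hat\pi$. The bound examined in [4] is

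$$\mathbb E\big[(\langle\hat\pi,\phi\rangle-\langle\pi,\phi\rangle)^2\big]^{1/2}\le \frac{c_0\,I(f,h)\,\|\phi\|_\infty}{\sqrt N},\qquad I(f,h)=\frac{\sup h}{\int h\,df}, \tag{2}$$

where the expectation is over the particles. With deterministic dynamics, resampling only duplicates trajectories. The standard sequential filter is therefore also supported on its $N$ initial draws.

## 3 The effect of dimensionality

### 3.1 The cost of an approximation

In our model the likelihood depends on a random function $g$. A *sampler* is a randomized procedure that knows $y$, the model parameters and the law of $g$. It evaluates $g$ at adaptively chosen points, called *look-ups*, and returns a state $\hat\theta$. Its *error* is

$$\mathbb E\,\sup_E\big|\mathbb P(\hat\theta\in E\mid g,y)-\pi(E)\big|.$$

For $0<\eta<1$, let $M_\eta(d,n)$ be the least integer $M\ge1$ such that some sampler with at most $M$ look-ups has error at most $\eta$.

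This criterion is equivalent to the one in (2). Take the supremum of the left side of (2) over $\|\phi\|_\infty\le1$, and average over $(g,y)$. If the result is at most $\eta$, one draw from $\hat\pi$ is a sampler with error at most $\eta$. Conversely, $N$ independent runs of such a sampler make this quantity at most $2\eta+N^{-1/2}$. A lower bound on $M_\eta$ thus covers all proposals, tempering schemes and Markov chain moves.

### 3.2 Earlier work

Weight collapse is analyzed in [2], and the sample size required by importance sampling in [1], [6]. These results concern a given proposal. Golowich et al. [8] prove a lower bound, nearly logarithmic in the horizon, for particle methods without look-ahead. On the positive side, localization helps under spatial decay of correlations [12].

Outside filtering, Chak [5] gives both polynomial algorithms and exponential oracle lower bounds for classes of non-log-concave densities. Information limits for searching for a moving target appear in [11]. We know of no earlier determination of the optimal cost of a tracking model as a function of its order.

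The closest argument to our lower bound comes from cryptography. Yamakawa and Zhandry [15], following Haitner et al. [9], show that it is hard to find a codeword with prescribed random hash values when few codewords pass through any small list of symbols. We apply this idea to real polynomials and noisy data, where we need the exact exponent.

Lemma 3 is a soft covering estimate in the spirit of [10]. Our algorithms use Rao-Blackwellization as in the mixture Kalman filter [7], and the second also uses artificial noise as in [14].

## 4 Analysis of the cost in a non-linear framework

As in [4], the state $\theta=(\theta_0,\dots,\theta_{d-1})$ collects the initial position and its derivatives. The position at time $k$ is

$$x_k(\theta)=\sum_{j=0}^{d-1}H_{kj}\theta_j,\qquad H_{kj}=\frac{(k\Delta)^j}{j!}.$$

The prior is $f=\mathcal N(m,\sigma_Q^2I_d)$ with $\|m\|_\infty\le1$. The state at any later time is an invertible linear function of $\theta$, so sampling it is the same task. The measurements are

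$$y_k=g(x_k(\theta))+\epsilon_k,\qquad \epsilon_k\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma_R^2),\qquad 1\le k\le n,$$

with $\theta$, $g$ and the noise independent. The terrain $g:\mathbb R\to[-1,1]$ satisfies:

- **(T1)** $g$ is Lipschitz with a deterministic constant.
- **(T2)** $g(u)$ has the same law $\mu$ for all $u$, and $\mu$ is not a point mass.
- **(T3)** The restrictions of $g$ to two sets at distance at least $1$ are independent.

A smooth example is $g(u)=\int\psi(u-v)\,\mathrm{sign}(W_{v+1/2}-W_v)\,dv$, where $W$ is a two-sided Brownian motion and $\psi$ a smooth density supported in $[-1/4,1/4]$.

The parameters $\Delta,\sigma_Q,\sigma_R>0$ and the law of $g$ are fixed, $1\le d\le n$, and $n\to\infty$. The letter $K$ denotes constants, and $\kappa\in(0,1)$ is an arbitrary fixed number. "With high probability" means with probability tending to one.

Let $p(\cdot|a)$ be the density of $\mathcal N(a,\sigma_R^2)$. Put $\bar p=\int p(\cdot|a)\,\mu(da)$ and $\ell(u,a)=p(u|a)/\bar p(u)$. For $|a|\le1$,

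$$\int\ell(u,a')\,\mu(da')=1,\qquad |\log\ell(u,a)|+|\partial_a\log\ell(u,a)|\le K(1+|u|). \tag{3}$$

Hence there is a constant $K_0$ such that $\mathbb E\,\ell(a+\epsilon_1,a')\le e^{K_0}$ for all $a,a'\in[-1,1]$. The information in one measurement is

$$C=\int\mathbb E\log\ell(a+\epsilon_1,a)\,\mu(da)\in(0,\infty).$$

Define

$$L(\vartheta)=\prod_{k=1}^n\ell\big(y_k,g(x_k(\vartheta))\big),\qquad Z=\int L\,df,$$

so that $\pi=Lf/Z$. Let $\mathbb P_0$ be the law under which the $y_k$ are i.i.d. with density $\bar p$ and independent of $(\theta,g)$. Then $d\mathbb P/d\mathbb P_0=L(\theta)$. In particular,

$$\mathbb P(Z\le1/n)=\mathbb E_0[Z;\,Z\le1/n]\le1/n.$$

The event $\mathcal Y=\{\max_k|y_k|\le1+2\sigma_R\sqrt{\log n}\}$ holds with high probability. On it, every factor of $L$ is at most $e^{K\sqrt{\log n}}$.

We use the scales $\rho=\sqrt n$, $k_0=\lceil\log^2n\rceil$ and $r=\lceil n/\log n\rceil$. Note that

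$$\rho^D=e^{\sqrt{Cn\log n}},\qquad \rho^{D^2/2}=e^{Cn},\qquad r=O(D^2).$$

For $j=O(D)$ and large $n$, we have $1\le(\rho\Delta)^j/j!\le(\rho\Delta/D)^je^D$. Therefore

$$\rho^j\le H_{nj}\le\rho^{j+o(D)}. \tag{4}$$

### 4.1 Relationship between the cost and the dimension

The following heuristic guides the proof. By (4), there are about $\rho^{d^2/2}$ distinguishable trajectories. Counting the true one, about $\rho^{(d^2-D^2)_+/2}$ of them fit the data. With $\rho^b$ look-ups one can test a fraction $\rho^{-(d-b)^2/2}$ of all trajectories. The two numbers balance at $b=D\,\Phi(d/D)$.

Call $k$ *late* if $k_0<k\le n$. Call a state *regular* if each of its late positions is at distance at least $4$ from its other positions up to time $n$. Let $\mathcal R$ be the set of regular states.

**Lemma 1.** *If $d\ge\kappa D$, then with high probability $\theta$ is regular, even with $5$ in place of $4$, and $|\log L(\theta)-Cn|\le n^{2/3}$.*

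*Proof.* Let $j=\lceil4\log n\rceil<d$. For $l<k$ with $k$ late, the coefficient of $\theta_j$ in $x_k-x_l$ is at least $k^{-1}(k\Delta/j)^j\ge n^3$. Thus $\mathbb P(|x_k-x_l|<5)\le Kn^{-3}$, and a union bound gives the first claim.

Given a regular $\theta$, the late terms of $\log L(\theta)$ are i.i.d. by (T2) and (T3), with mean $C$ and finite variance. The other $k_0$ terms are bounded in $L^1$. The second claim follows from Chebyshev's and Markov's inequalities. □

**Lemma 2.** *Let $t_1<\dots<t_j$ be integers with $t_1\ge q\ge1$ and consecutive gaps at least $q$. For $a\ge0$,*

$$\det\big(H_{t_i,l}\big)_{1\le i\le j,\ a\le l<a+j}\ \ge\ (q\Delta)^{aj+j(j-1)/2}\,e^{-a(a+j)}.$$

*Proof.* By Vandermonde's formula, the determinant is

$$\frac{\prod_i(t_i\Delta)^a\prod_{i<i'}(t_{i'}-t_i)\Delta}{\prod_{i=0}^{j-1}(a+i)!}\ \ge\ (q\Delta)^{aj+j(j-1)/2}\,(j!)^a\prod_{i=0}^{j-1}\frac{i!}{(a+i)!}.$$

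Now use $j!\ge(j/e)^j$, $(a+i)!/i!\le(a+j)^a$ and $j\log(e(a+j)/j)\le a+j$. □

Any $jq$ distinct positive integers contain such a sequence: take every $q$th one.

We next split the prior. For integers $b\le d'\le d$, put $a_j=\rho^{-(j-b)_+}$ for $j<d'$ and $a_j=0$ otherwise. Write $\theta=\zeta+\xi$, with independent terms

$$\zeta\sim\mathcal N\big(m,\sigma_Q^2\,\mathrm{diag}(1-a_j^2)\big),\qquad \xi\sim\nu=\mathcal N\big(0,\sigma_Q^2\,\mathrm{diag}(a_j^2)\big).$$

Let $Z_\zeta=\int L(\zeta+\xi')\,\nu(d\xi')$. Then $Z_\zeta/Z$ is the posterior density of $\zeta$ relative to its prior. When $b=d'=d$, we have $Z_\zeta=Z$.

**Lemma 3.** *If $\kappa D\le b\le d'\le\min(d,D/\kappa)$, then with high probability*

$$Z_\zeta\le e^{O(D)}+\rho^{[D^2-d'^2+(d'-b)^2]/2}\,e^{o(n)}.$$

The proof is in Appendix A.

The next lemma limits what adaptive look-ups can achieve. In it, a look-up at $u$ may return the whole restriction of $g$ to $[u-1,u+1]$, so derivatives are available too. A late time $k$ of a state $\vartheta$ is *hit* if some look-up is at distance less than $2$ from $x_k(\vartheta)$. Let $B$ be the set of states with at least $r$ hit times at the end of the run.

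**Lemma 4.** *Let $\kappa D\le d\le D/\kappa$, and let $0\le b<d$ be an integer. Uniformly over procedures with at most $\rho^b$ look-ups,*

$$\mathbb E\big[1_{\mathcal Y}\,\pi(B\cap\mathcal R)\big]=\mathbb P(\mathcal Y,\ \theta\in B\cap\mathcal R)\le\rho^{-(d-b)^2/2}\,e^{o(n)}.$$

*Proof.* The equality holds because $B$ depends only on $(g,y)$ and on independent internal randomness.

We first bound $f(B)$ for any fixed set of at most $\rho^b$ points. Put $j=d-b$ and $q=\lfloor r/d\rfloor=\rho^{1+o(1)}$. A state in $B$ has $j$ hit times spaced as in Lemma 2, and there are at most $n^j$ choices of these times.

For each choice, the vector of the $j$ positions must lie in a set of volume at most $(4\rho^b)^j$. Given $\theta_0,\dots,\theta_{b-1}$, its prior density is at most $K^j$ divided by the determinant of Lemma 2 with $a=b$. Hence

$$f(B)\le(Kn\rho^b)^j\,(q\Delta)^{-bj-j(j-1)/2}\,e^{d^2}=\rho^{-j^2/2}\,e^{o(n)}. \tag{5}$$

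Now work under $\mathbb P_0$. Fix $y\in\mathcal Y$, the internal randomness and a regular $\vartheta$. Each look-up hits at most one late time of $\vartheta$. For a set $T$ of $r$ late times, let $E_T$ be the event that these are the first $r$ times hit. The events $E_T$ partition $\{\vartheta\in B\}$.

Let $F=\{x_k(\vartheta):k\text{ late},\ k\notin T\}$. To decide $E_T$, run the procedure until its $r$th hit, and abort before answering any look-up at distance less than $2$ from $F$. This uses $g$ only at distance at least $1$ from $F$.

By (T2) and (T3), the values of $g$ on $F$ are therefore i.i.d. with law $\mu$ and independent of $E_T$. By (3), the corresponding factors of $L(\vartheta)$ integrate to one. The other $k_0+r$ factors have product at most $e^{K(k_0+r)\sqrt{\log n}}=e^{o(n)}$. Summing over $T$ gives

$$\mathbb E_0\big[1_{\mathcal Y}L(\vartheta)1_{\{\vartheta\in B\}}\big]\le e^{o(n)}\,\mathbb P_0(\vartheta\in B).$$

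Integrate over $\vartheta\in\mathcal R$ with respect to $f$ and apply (5). □

We can now prove the main result.

**Proposition 1.** *Assume (T1)–(T3) and fix $\eta\in(0,1)$. As $n\to\infty$, uniformly in $1\le d\le n$,*

$$\frac{\log M_\eta(d,n)}{\sqrt{Cn\log n}}=\Phi(d/D)+o(1).$$

*The lower bound remains valid when a look-up at $u$ returns $g$ on $[u-1,u+1]$.*

*Proof.* With $\Phi(\infty)=0$, the function $\Phi$ is continuous on $[0,\infty]$. By passing to subsequences, we may assume that $d/D\to s\in[0,\infty]$.

*Lower bound.* Only $0<s<\infty$ needs proof. Fix $0<\varepsilon<\Phi(s)$ and put $b=\lfloor(\Phi(s)-\varepsilon)D\rfloor$. Then

$$(d-b)^2\ge(d^2-D^2)_++\varepsilon^2D^2-o(D^2). \tag{6}$$

Take a sampler with at most $\rho^b-n$ look-ups. Append to its run the $n$ look-ups $x_k(\hat\theta)$.

Let $\mathcal G$ be the set of states $\vartheta$ that are regular with $5$ in place of $4$ and satisfy

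$$\|\vartheta-m\|_2^2\le n^{2/3},\qquad \log L(\vartheta)\ge Cn-n^{2/3}.$$

Since $d=o(n^{2/3})$, Lemma 1 gives $\mathbb E\,\pi(\mathcal G)=\mathbb P(\theta\in\mathcal G)\to1$. We show that $\mathbb P(\hat\theta\in\mathcal G)\to0$.

For $\vartheta\in\mathcal G$, consider the box

$$U(\vartheta)=\{\vartheta':|\vartheta'_j-\vartheta_j|\le n^{-2}H_{nj}^{-1}\text{ for all }j\}.$$

By (4), its volume is at least $\rho^{-d^2/2}e^{-o(n)}$, and the prior density on it is at least $e^{-o(n)}$. Each position of a state in the box is within $1/n$ of the corresponding position of $\vartheta$. On $\mathcal Y$, (3) and (T1) then give $L\ge e^{Cn-o(n)}$ throughout the box. Thus

$$\int_{U(\vartheta)}L\,df\ge\rho^{(D^2-d^2)/2}\,e^{-o(n)}. \tag{7}$$

Lemma 3 with all coordinates free gives $Z\le\rho^{(D^2-d^2)_+/2}e^{o(n)}$ with high probability. If $\hat\theta\in\mathcal G$, the appended look-ups ensure that $U(\hat\theta)\subset B\cap\mathcal R$. So, outside an event of probability $o(1)$, $\hat\theta\in\mathcal G$ implies

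$$1_{\mathcal Y}\,\pi(B\cap\mathcal R)\ge\rho^{-(d^2-D^2)_+/2}\,e^{-o(n)}.$$

By Markov's inequality, Lemma 4 and (6), this has probability at most $e^{-\varepsilon^2Cn+o(n)}$. The error of the sampler therefore tends to one. Hence $M_\eta>\rho^b-n$ for large $n$, and we let $\varepsilon\to0$.

*Upper bound.* We choose the splitting of the prior as follows.

- If $s\le1$, take $b=d'=d$, so that $Z_\zeta=Z$.
- If $s>1$, fix $1<s'<s$ and $0<\varepsilon<\sqrt{s'^2-1}$. Take $d'=\lfloor s'D\rfloor$ and $b=\lceil(\Phi(s')+\varepsilon)D\rceil$. The second term in Lemma 3 then tends to zero.

Recall that $Z>1/n$ with high probability. In both cases there is thus a deterministic integer $A=e^{O(D)}$ such that $Z_\zeta\le AZ$ with high probability.

Let $\Xi=\{\xi:|\xi_j|\le na_j\text{ for all }j\}$, so that $\nu(\Xi)\to1$. Draw $N=nA$ independent particles $\zeta^i$ from the prior of $\zeta$. Return a draw from the normalization of

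$$\sum_{i=1}^N\int_\Xi L(\zeta^i+\xi')\,\delta_{\zeta^i+\xi'}\,\nu(d\xi'). \tag{8}$$

The mass of (8) is at most $\sum_iZ_{\zeta^i}$. Given $(g,y)$, each $Z_{\zeta^i}$ has mean $Z$. By symmetry and Jensen's inequality in $\zeta^2,\dots,\zeta^N$, every measurable $E$ satisfies

$$\begin{aligned}\mathbb P(\hat\theta\in E\mid g,y)&\ge N\,\mathbb E\left[\frac{\int_\Xi(1_EL)(\zeta^1+\xi')\,\nu(d\xi')}{Z_{\zeta^1}+(N-1)Z}\ \Big|\ g,y\right]\\&\ge\frac N{N+A}\,\mathbb P(\theta\in E,\ \xi\in\Xi,\ Z_\zeta\le AZ\mid g,y).\end{aligned}$$

The error is therefore at most $1/n+\mathbb P(\xi\notin\Xi)+\mathbb P(Z_\zeta>AZ)=o(1)$.

It remains to count look-ups. The measure (8) involves $g$ only on the intervals $x_k(\zeta^i)+[-w,w]$, where, by (4),

$$w=n\sum_{j<d'}a_jH_{nj}\le\rho^{b+o(D)}.$$

Replace $g(u)$ by $g(\lfloor n^2u\rfloor/n^2)$. On $\mathcal Y$, this changes $\log L$ uniformly by $o(1)$, so it adds $o(1)$ to the error. The sampler now uses at most $Nn(2wn^2+2)\le\rho^{b+o(D)}$ look-ups. For $s\le1$ this is the required bound. For $s>1$, let $\varepsilon\to0$ and $s'\to s$. □

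Since $\Phi$ has its unique maximum at $1$, it follows that

$$\max_{d\le n}\log M_\eta(d,n)\sim\sqrt{Cn\log n},$$

and that every maximizing dimension is asymptotic to $D$.

### 4.2 Polynomial cost in high dimension

Introduce slightly perturbed positions $z_k=x_k+\gamma_k/n$, with $\gamma_k$ independent standard Gaussians. The pair $(\theta,z)$ is a linear Gaussian model. Its Kalman filter gives the law $\mathcal N(\hat z_k,s_k^2)$ of $z_k$ given $z_{1:k-1}$. In high dimension, this tiny perturbation leaves the next position almost completely free.

**Lemma 5.** *There is a constant $K_1$ such that, for large $n$, $s_k\ge n^2$ whenever $d\ge K_1\sqrt{n\log n}$ and $K_1\log n\le k\le n$.*

The proof is in Appendix B. Put $k_1=\lceil K_1\log n\rceil$ and $\alpha_k(u)=\exp(-(y_k-g(u))^2/2\sigma_R^2)$, and consider the sampler of Table 1.

| Step | Operation |
|---|---|
| Start | Draw $z_{1:k_1}$ from its prior and accept with probability $\prod_{k\le k_1}\alpha_k(z_k)$. Repeat until acceptance. |
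| $k_1<k\le n$ | Draw $z_k\sim\mathcal N(\hat z_k,s_k^2)$ and accept with probability $\alpha_k(z_k)$. Repeat until acceptance, then update the Kalman filter. |
| End | Draw $\hat\theta$ from the Gaussian law of $\theta$ given $z_{1:n}$. |

Table 1: A Rao-Blackwellized filter with one particle

**Proposition 2.** *Assume (T1)–(T3) and $K_1\sqrt{n\log n}\le d\le n$. The sampler of Table 1, stopped after a suitable polynomial number of trials, has error $o(1)$. It uses $n^{O(1)}$ look-ups, random draws and exact real operations.*

*Proof.* First ignore the stopping. Let $\tilde{\mathbb P}$ be the model in which $y_k=g(z_k)+\epsilon_k$. By (T1), its relative entropy with respect to $\mathbb P$ is at most $K\sum_k\mathbb E(z_k-x_k)^2=K/n$.

Define a third law $\hat{\mathbb P}$ as follows. Draw $(g,y_{1:k_1})$ as under $\tilde{\mathbb P}$, draw the other $y_k$ independently from $\bar p$, and produce $(z,\theta)$ by Table 1. Multiplying the conditional densities gives

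$$\frac{d\tilde{\mathbb P}}{d\hat{\mathbb P}}=\prod_{k>k_1}V_k,\qquad V_k=\int\ell(y_k,g(u))\,\mathcal N(du;\hat z_k,s_k^2).$$

Under $\tilde{\mathbb P}$, let $z'_k$ be a fresh draw from $\mathcal N(\hat z_k,s_k^2)$. The pair $(z_k,z'_k)$ is independent of $(g,\epsilon_k)$. Given this pair, the mean of $\ell(y_k,g(z'_k))$ equals one if $|z_k-z'_k|\ge1$, and is at most $e^{K_0}$ otherwise. Hence $\tilde{\mathbb E}V_k\le1+K/s_k$. By Lemma 5,

$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\hat{\mathbb P})=\sum_{k>k_1}\tilde{\mathbb E}\log V_k\le\sum_{k>k_1}K/s_k\le K/n.$$

Two applications of Pinsker's inequality show that $\mathbb P$ and $\hat{\mathbb P}$ are within $O(n^{-1/2})$ in total variation. So are their marginals on $(g,y)$. Running Table 1 on the true data therefore gives a law of $(g,y,\hat\theta)$ within $O(n^{-1/2})$ of the law of $(g,y,\theta)$. This distance is the error of the sampler.

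With high probability, $\sum_{k\le k_1}(1+|y_k|)^2$ and $\max_k(1+|y_k|)^2$ are both at most $K\log n$. All acceptance probabilities then exceed $n^{-K'}$ for a constant $K'$. Stopping each loop after $n^{K'+1}$ trials adds $o(1)$ to the error. □

### 4.3 Discussion

For $d=O(D)$, (4) gives $\sqrt{\mathrm{Tr}(H^TH)}=\rho^{d+o(D)}$. When $\kappa D\le d\le D$, Proposition 1 thus reads

$$M_\eta(d,n)=\big(\sqrt{\mathrm{Tr}(H^TH)}\,\big)^{1+o(1)}.$$

In this range the trace estimate of [4] extends to all algorithms, and its exponent cannot be improved. The extension fails as soon as $d\ge(1+\kappa)D$.

The standard filter does not benefit from the fall in cost. For it, the exponential behaviour expected in [4] does hold.

**Proposition 3.** *Assume (T1)–(T3) and $d/D\to s\in(0,\infty]$. Let $c<C\min(1,s^2)$. Then $I(f,h)\ge e^{cn}$ with high probability. Any sampler that returns one of at most $e^{cn}$ independent draws from $f$ has error tending to one.*

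*Proof.* Apply Lemma 3 with $b=d'=\min(d,\lfloor D\rfloor)$. Since $Z_\zeta/Z$ is the posterior density of $\zeta$, we have $\mathbb P(Z_\zeta/Z\le1/n)\le1/n$. So with high probability

$$Z\le nZ_\zeta\le e^{Cn(1-\min(1,s^2))+o(n)}.$$

The first claim follows from $I(f,h)\ge L(\theta)/Z$ and Lemma 1.

The set $\{L\ge e^{Cn-n^{2/3}}\}$ has expected posterior mass tending to one. Its prior mass is at most $Ze^{-Cn+n^{2/3}}$, so with high probability all the draws miss it. □

Below the critical dimension, the lower bound also applies to merely locating the target.

**Proposition 4.** *Assume (T1)–(T3) and $d/D\to s\in(0,1)$. Fix $\varepsilon\in(0,1)$.*

*(a) With $\rho^{(1+o(1))d}$ look-ups, one can estimate all of $x_1,\dots,x_n$ to within $\rho^{o(d)}$, with high probability.*

*(b) With at most $\rho^{(1-\varepsilon)d}$ look-ups, any estimates are wrong by more than $\rho^{(1-\varepsilon)d}$ at all but $o(n)$ times, with high probability.*

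*Proof.* Part (a) is proved in Appendix C. For (b), append look-ups at all integers within $\rho^{(1-\varepsilon)d}+1$ of each estimate. The total is at most $\rho^b$ with $b=\lceil(1-\varepsilon)d\rceil+3$. Every late time at which the estimate is within $\rho^{(1-\varepsilon)d}$ of the truth is now hit. By Lemmas 1 and 4, $\theta\notin B$ with high probability. The estimate is then this accurate at fewer than $k_0+r=o(n)$ times. □

## 5 Conclusion

For polynomial motion over a random terrain, the optimal number of look-ups is not monotone in the dimension. On the scale $\sqrt{n\log n}$, its logarithm follows the trace bound of [4] up to $D=2\sqrt{Cn/\log n}$ and decreases afterwards. A Rao-Blackwellized importance sampler attains the optimal exponent. The indicator $I(f,h)$ remains exponentially large even where the problem has polynomial cost.

These results have limits. The upper bounds are averages over the terrain and are not claimed for every sensor. Proposition 1 does not bound computing time from above. When $d/D$ tends to zero or infinity, it gives only $\log M_\eta=o(\sqrt{n\log n})$, and we have not located the exact onset of polynomial cost. The effect of process noise also remains to be determined.

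## Appendix A

We prove Lemma 3. Let $\theta'=\zeta+\xi'$, where $\xi'\sim\nu$ is independent of everything else. Write $x_k=x_k(\theta)$ and $x'_k=x_k(\theta')$. Put

$$S=\{1,\dots,k_0\}\cup\{k\le n:|x'_k-x_l|<1\text{ for some }l\le n\}.$$

*Two bounds on the likelihood.* Fix $\theta$ and a regular $\theta'$. Each $x'_k$ with $k\notin S$ is at distance at least $1$ from all other positions of both trajectories. By (T2), (T3) and (3), its factor in $L(\theta')$ integrates to one. Given $g$, the other factors are independent, each with mean at most $e^{K_0}$. Hence

$$\mathbb E[L(\theta')\mid\theta,\theta']\le e^{K_0|S|}.$$

Also $\mathbb E[L(\theta')/L(\theta)\mid\theta,\theta',g]=1$, since this is a likelihood ratio. Let

$$G=\{L(\theta)\le e^{Cn+n^{2/3}}\},\qquad Z'_\zeta=\int(L1_{\mathcal R})(\zeta+\xi')\,\nu(d\xi').$$

Use the first bound when $|S|<r$ and the second otherwise. This gives

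$$\mathbb E[Z'_\zeta1_G]\le\mathbb E\big[e^{K_0|S|};\,|S|<r\big]+e^{Cn+n^{2/3}}\,\mathbb P(|S|\ge r). \tag{9}$$

*The size of $S$.* Let $j\le d'$. If $|S|\ge k_0+jq$, there are times $t_1,\dots,t_j$ spaced as in Lemma 2, and times $l_1,\dots,l_j$, with $|x'_{t_i}-x_{l_i}|<1$ for all $i$. There are at most $n^{2j}$ choices of these times.

Condition on $\zeta$, $\xi$ and $(\xi'_l)_{l\ge j}$. The density of $(\xi'_l)_{l<j}$ is at most $K^j\prod_{l<j}a_l^{-1}$. Lemma 2 with $a=0$ yields

$$\mathbb P(|S|\ge k_0+jq)\le(Kn^2)^j\,(q\Delta)^{-j(j-1)/2}\,\rho^{(j-b)_+^2/2}. \tag{10}$$

First take $j=b$ and $q$ a large constant. Since $r=O(b^2)$ and $\log n=o(b)$, the right side of (10) is at most $e^{-K_0r}$. The first term of (9) is then at most $e^{K_0(k_0+bq)}+1=e^{O(D)}$.

Next take $j=d'$ and $q=\lfloor(r-k_0)/d'\rfloor=\rho^{1+o(1)}$. This bounds the second term of (9) by $\rho^{[D^2-d'^2+(d'-b)^2]/2}e^{o(n)}$.

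*Conclusion.* By Lemma 1 and Markov's inequality, $Z'_\zeta$ is at most $n$ times the right side of (9) with high probability. Finally,

$$Z'_\zeta/Z_\zeta=\mathbb P(\theta\in\mathcal R\mid\zeta,g,y)$$

tends to one in probability. So $Z_\zeta\le2Z'_\zeta$ with high probability, which proves the lemma.

## Appendix B

We prove Lemma 5. Let $\chi$ be a polynomial of degree less than $d$, and put $v_l=\chi^{(l)}(0)/\Delta^l$, so that $x_i(v)=\chi(i)$. The precision matrix of $\theta$ given $z_{1:k-1}$ is $\sigma_Q^{-2}I+n^2\sum_{i<k}H_i^TH_i$, where $H_i$ is row $i$ of $H$. By the Cauchy–Schwarz inequality,

$$s_k^2\ge\mathrm{Var}(x_k\mid z_{1:k-1})\ge\frac{\chi(k)^2}{\sigma_Q^{-2}\|v\|_2^2+n^2\sum_{i=1}^{k-1}\chi(i)^2}. \tag{11}$$

Put $c=\min(1/2,\Delta/(32e))$ and $j=\lfloor\min(d/2,ck)\rfloor$.

For the counting measure on $t$ consecutive integers, the monic orthogonal polynomial of degree $i<t$ has squared norm

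$$\frac{(i!)^4}{(2i)!\,(2i+1)!}\prod_{a=-i}^{i}(t+a).$$

This is the norm of the discrete Chebyshev polynomial [13, §2.8]. Let $\Gamma_t$ be the Gram matrix of $1,u,\dots,u^{j-1}$ on $\{1,\dots,t\}$. Its determinant is the product of these squared norms over $i<j$. Therefore

$$\frac{\det\Gamma_k}{\det\Gamma_{k-1}}=\prod_{i=0}^{j-1}\frac{k+i}{k-1-i}\ge\exp\Big(\sum_{i=0}^{j-1}\frac{2i+1}{2k}\Big)=e^{j^2/(2k)}.$$

By the determinant formula for a rank-one update, there is a polynomial $\omega$ of degree less than $j$ such that

$$\sum_{i=1}^{k-1}\omega(i)^2=1,\qquad \omega(k)^2\ge e^{j^2/(2k)}-1.$$

Interpolate $\omega$ at $q,2q,\dots,jq$, where $q=\lfloor(k-1)/j\rfloor\ge k/(2j)$. For complex $|u|\le k$, Lagrange's formula gives

$$|\omega(u)|\le\sum_{i=0}^{j-1}\frac{(2k/q)^{j-1}}{i!\,(j-1-i)!}\le\frac{(8j)^{j-1}}{(j-1)!}\le(8e)^j.$$

Now take $\chi(u)=(u/k)^j\omega(u)$. Its degree is less than $2j\le d$, $\chi(k)=\omega(k)$, and $\sum_{i=1}^{k-1}\chi(i)^2\le1$. We have $v_l=0$ unless $j\le l<2j$. For these $l$, Cauchy's estimate gives

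$$|v_l|\le\frac{(8e)^j\,l!}{(k\Delta)^l}\le\Big(\frac{16ej}{k\Delta}\Big)^l\le2^{-l}.$$

So $\|v\|_2\le1$, and (11) gives $s_k^2\ge(e^{j^2/(2k)}-1)/(\sigma_Q^{-2}+n^2)$. If $K_1$ is large enough, then

$$\frac{j^2}{2k}\ge\min\Big(\frac{d^2}{32n},\frac{c^2k}8\Big)\ge7\log n.$$

Hence $s_k\ge n^2$ for large $n$.

## Appendix C

We prove Proposition 4(a). The sampler in the proof of Proposition 1 has error $o(1)$ and uses at most $\rho^{d+o(D)}$ look-ups. So it suffices to show that an exact draw $\theta'$ from $\pi$ satisfies $\max_{k\le n}|x'_k-x_k|\le\rho^{o(d)}$ with high probability.

Let $k_2=\lceil n^{2/3}\rceil$. Call a state *monotone* if the sequence $(x_k)_{k\ge k_2}$, or its negative, starts above $1$ and increases by at least $1$ at each step.

With high probability, $|\theta_{d-1}|\ge1/\log n$ and $\|\theta\|_\infty\le\log n$. Since $d/k_2=O(n^{-1/6})$, the trajectory and its derivative then equal $1+o(1)$ times their leading terms from time $k_2$ on. These terms tend to infinity in absolute value. Thus $\theta$ is monotone with high probability, and so is $\theta'$, which has the same marginal law.

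Fix two monotone states $\theta$ and $\vartheta$, with positions $x_k$ and $u_k$. Let $J=\{k_2\le k\le n:|u_k-x_k|\ge1\}$. Every non-empty $J'\subset J$ contains a $k$ such that $u_k$ is at distance at least $1$ from all $x_l$ with $l\in J'$:

- If the two sequences have opposite signs, any $k$ will do.
- Otherwise, assume by symmetry that both are positive. Take the largest $k\in J'$ with $u_k>x_k$. If there is none, take the smallest element of $J'$.

The point $u_k$ is also at distance at least $1$ from the other $u_l$, $l\in J'$. We can therefore integrate out the values $g(u_k)$ one at a time, which gives

$$\mathbb E\Big[\prod_{k\in J}\ell(y_k,g(u_k))\ \Big|\ \theta\Big]=1.$$

Let $\mathcal F$ be the set of monotone $\vartheta$ with $|u_k-x_k|<1$ at fewer than $r$ times. For $\vartheta\in\mathcal F$, at most $k_2+r$ factors of $L(\vartheta)$ lie outside $J$. On $\mathcal Y$, their product is at most $e^{o(n)}$. By Markov's inequality, $\int_{\mathcal F}L\,df\le e^{o(n)}$ with high probability.

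On the other hand, (7) applied at $\theta$ gives $Z\ge e^{C(1-s^2)n-o(n)}$ with high probability. Hence $\pi(\mathcal F)\to0$ in probability.

So with high probability $|x'_k-x_k|<1$ at $r$ or more times. Choose $d$ of them with gaps at least $q=\lfloor r/d\rfloor$. Lagrange's formula gives

$$\max_{k\le n}|x'_k-x_k|\le\frac{(2n/q)^{d-1}}{(d-1)!}=e^{O(d\log\log n)}=\rho^{o(d)}.$$
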